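# The Price of Blockwise Monotonicity in Feature Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of lattices is usually made monotone by constraining every lattice separately, although only their sum needs to be monotone. We ask how the expressive power lost in this way depends on the grouping of features into lattices. We consider models that are monotone in all features, on grids of arbitrary order, and show that the answer is governed by *clusters*: unions of blocks chained together by overlaps of at least two features. For any grouping, all monotone ensembles can be rewritten with monotone lattices on a second grouping if and only if each cluster fits inside one of its blocks. For groupings in which each feature shares blocks with boundedly many others, we bound the worst-case uniform error of monotone lattices on at most $k$ features from both sides. The bounds are unweighted and weighted versions of the fraction of features that must be deleted to leave clusters of size at most $k$. They (i) characterize when the error can be made small with lattices of dimension-independent size, and (ii) match up to constant factors whenever the grouping is feature-transitive.

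## 1. Introduction

A lattice (Gupta et al., 2016) is an interpolated look-up table whose monotonicity can be enforced by linear inequalities. Its size is exponential in its number of features, so Canini et al. (2016) add up many small lattices, each acting on one block of features. Cotter et al. (2018) choose these blocks by submodular optimization, with interaction terms that reward blocks for differing from one another.

Making every lattice monotone suffices to make the ensemble monotone. It is not necessary, since an increase in one lattice can compensate for a decrease in another. *For which groupings does the blockwise constraint lose anything, and how much of the loss can larger monotone lattices recover?*

The following example shows what can go wrong. On $\{0,1\}^n$, let

$$f(x)=\sum_i x_i-\sum_i x_ix_{i+1}+\sum_i x_ix_{i+1}x_{i+2},$$

with out-of-range variables set to zero. Its increment in coordinate $i$ is $(1-x_{i-1})(1-x_{i+1})+x_{i-2}x_{i-1}+x_{i+1}x_{i+2}\ge0$, so $f$ is monotone. Since $f(e_i)=f(e_i+e_{i+1})=f(e_{i+1})=1$, each term of a decomposition into monotone functions takes the same value at all unit vectors. A term that ignores even one feature also takes this value at $0$. Some term must therefore use all $n$ features.

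The closest earlier work is in decision theory, where ensembles are called generalized additive independence models. Grabisch and Labreuche (2018) proved that nothing is lost when all blocks have at most two features. Grabisch et al. (2020) give a procedure for finding the decomposition in that case. For binary features, Miranda et al. (2006) showed that normalized monotone cubics have extreme points that are not $0/1$-valued, which implies that the theorem does not extend to triples. We know of no published characterization for general groupings, exact or approximate.

Our contributions are:

1. An exact characterization for every grouping (Theorem 1). In particular, blockwise monotonicity is lossless on all grids if and only if no two maximal blocks share two features.
2. Two-sided bounds on the approximation error for every grouping of bounded degree (Theorem 2). They determine which bounded-degree families admit dimension-free approximation, and they give the exact order of the error for feature-transitive groupings.

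The combinatorial parameters in these bounds are versions of hyperfiniteness and fractional fragility, as studied by Elek (2019) and Romero et al. (2019). Our approach was also guided by Mester (2013), who used non-amenability to obstruct invariant monotone couplings.

Section 2 formulates the problem. Sections 3 and 4 treat exact and approximate decompositions, and Section 5 works out examples. All proofs are in Appendix A.

## 2. Preliminaries and Formulation

### 2.1. Ensembles

Let $V$ be a set of $n$ features. A *grouping* $\pi$ consists of blocks $A_1,\dots,A_m\subseteq V$ that cover $V$. It has *degree at most $d$* if each feature shares a block with at most $d$ other features in total. Throughout, $d\ge1$ is such a bound, and $c,C>0$ denote constants that depend only on $d$ and may change between occurrences.

A *$\pi$-ensemble of order $r$* is a function

$$f(x)=\sum_{i=1}^m f_i(x_{A_i}),\qquad x\in\{0,\dots,r-1\}^V.$$

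*Monotone* means non-decreasing in every feature. We can work on the grid because multilinear interpolation preserves sums, monotonicity, uniform distances and the features that a term uses.

For $k\ge2$, let $\mathcal G_k$ be the set of finite sums of monotone functions, each depending on at most $k$ features. The *price of blockwise monotonicity* is

$$\varepsilon_k(\pi)=\sup_f\ \inf_{g\in\mathcal G_k}\|f-g\|_\infty,$$

where $f$ ranges over monotone $\pi$-ensembles of all orders with values in $[0,1]$.

The approximation may use any number of terms, on any blocks of size at most $k$. By restriction to the grid, our lower bounds also apply to monotone lattices with other grids or with monotone calibrators.

### 2.2. Clusters and Separators

A *pair* is a two-element subset of a block. The *overlap graph* $\Gamma$ has the pairs as vertices, with $p$ and $p'$ adjacent if $p\cup p'$ is a three-element subset of a block. Its maximum degree is less than $2d$.

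A *cluster* is the union of the pairs in a connected component of $\Gamma$. A feature lying in no pair is a cluster by itself. In other words, blocks are combined when they are joined by a chain of blocks in which consecutive members share at least two features. Different clusters may intersect.

A set $D\subseteq V$ is a *$k$-separator* if the grouping of $V\setminus D$ with blocks $A_i\setminus D$ has no cluster larger than $k$. Supersets of $k$-separators are $k$-separators. Define

$$\alpha_k(\pi)=\max_{\emptyset\ne U\subseteq V}\ \min_D\frac{|D\cap U|}{|U|},\qquad \varphi_k(\pi)=\max_{w}\ \min_D\frac{w(D)}{w(V)},$$

where $D$ ranges over $k$-separators and $w$ over nonzero non-negative weightings of $V$. Clearly $\alpha_k\le\varphi_k$.

## 3. Exact Decompositions

### 3.1. Splitting into Clusters

Compensation between different clusters can always be removed by moving univariate functions between them.

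**Lemma 1.** *Every monotone $\pi$-ensemble is a sum of monotone functions, each depending on a single cluster.*

### 3.2. An Ensemble That Cannot Be Split

Call $(y,y')$ a *flat step* of $f$ if $y\le y'$ and $f(y)=f(y')$. Every term of a monotone decomposition is constant along a flat step. We construct an ensemble in which one unit of value can be carried through $\Gamma$ by flat steps.

Fix a set $W$ of pairs and a possibly empty subset $S\subseteq W$ whose members are pairwise disjoint. We call the members of $S$ *sites* and the other members of $W$ *links*. Sites will store units of value, and links will carry them.

Let $\Gamma'$ be the induced graph $\Gamma[W]$ with every edge $\{p,p'\}$ deleted for which $p\triangle p'$ is a site. Greedily give each edge $e$ of $\Gamma'$ a label $\sigma_e\in\{4d+3,\dots,8d+2\}$, so that edges with a common endpoint have different labels.

Set $q=8d+4$ and work on $\{0,\dots,q-2\}^V$. For $p=\{s,t\}\in W$, let

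$$\chi_p(x)=\begin{cases}\mathbf 1[x_s\ge1\text{ and }x_t\ge1]&\text{if $p$ is a site,}\\ \mathbf 1[x_s+x_t\ge q]&\text{if $p$ is a link.}\end{cases}$$

We use three kinds of points, each equal to zero on the features not mentioned.

- The point $y_p$ equals $1$ on both features of $p$ if $p$ is a site, and $q-2$ on both if $p$ is a link.
- For an edge $e=\{p,p'\}$ of $\Gamma'$, the point $y_e$ equals $\sigma_e$ on the shared feature. On the other feature of each endpoint, it equals $1$ if that endpoint is a site and $q-\sigma_e$ if it is a link.
- The point $y_{e,p}$ agrees with $y_e$ on $p$.

Let $\chi_e(x)$ indicate that $x$ agrees with $y_e$ on $p\cup p'$. Our ensemble, of order $8d+3$, is

$$f_{W,S}=\sum_{p\in W}\chi_p-\sum_{e\in E(\Gamma')}\chi_e. \tag{1}$$

For $\xi\subseteq S$, let $z_\xi$ be the indicator vector of the features in the sites of $\xi$. We write $\vee$ for the coordinatewise maximum.

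**Lemma 2.** *The function $f=f_{W,S}$ is monotone, with values in $[0,|W|]$. For $\xi\subseteq S$ and $z=z_\xi$:*

1. *$f(z)=|\xi|$, and raising any single feature of $z$ leaves $f$ unchanged.*
2. *$f(z\vee y_p)=|\xi|+1$ for every $p\in W\setminus\xi$.*
3. *If $e=\{p,p'\}$ is an edge of $\Gamma'$ and $p,p'\notin\xi$, then consecutive points in*
$$z\vee y_p,\quad z\vee y_{e,p},\quad z\vee y_e,\quad z\vee y_{e,p'},\quad z\vee y_{p'}$$
*form flat steps, in one direction or the other.*

Taking $S=\emptyset$ shows that Lemma 1 cannot be improved for any grouping.

**Theorem 1.** *For groupings $\pi,\pi'$ of $V$, the following are equivalent:*

1. *Every monotone $\pi$-ensemble, of every order, is a sum of monotone functions on the blocks of $\pi'$.*
2. *Every cluster of $\pi$ is contained in a block of $\pi'$.*

*For $\pi'=\pi$, these hold if and only if any two distinct inclusion-maximal blocks share at most one feature.*

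The theorem of Grabisch and Labreuche is the case of blocks of size at most two. For distinct blocks of a common size $\ell$, the last condition reads $\min_{i<j}|A_i\cup A_j|\ge2\ell-1$. This is a threshold on the worst-case union interaction of Cotter et al., with cardinality as the set function.

## 4. Approximate Decompositions

An upper bound follows by freezing the features of a separator and applying Lemma 1.

**Lemma 3.** $\varepsilon_k(\pi)\le(d^2+1)\,\varphi_k(\pi)$.

The lower bound is harder. After normalization, one unit of value in Eq. (1) is worth only $1/|W|$, so a good approximation need not respect any particular flat step. We therefore make many flat steps at once.

The proof uses a random point with two parameters: one fills sites, and the other pushes the point up flat steps. A monotone term with few features cannot respond to the first parameter without also responding to the second. The ratio of the two responses is controlled by

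$$h_k(W)=\min\Big\{\frac{|\partial_WP|}{|P|}:\ \emptyset\ne P\subseteq W,\ \Big|\bigcup P\Big|\le k\Big\},$$

where $\partial_WP$ is the set of edges of $\Gamma$ between $P$ and $W\setminus P$.

**Lemma 4.** *Let $W$ be a nonempty set of pairs with $\Gamma[W]$ connected. There are a set of sites $S$ and a distribution $\mu$ such that, for all $k\ge2$ and $g\in\mathcal G_k$,*

$$\mathbb E_{x\sim\mu}|f_{W,S}(x)-g(x)|\ge c\,h_k(W)\,|W|.$$

**Theorem 2.** *For every grouping $\pi$ of degree at most $d$ and every $k\ge2$,*

$$c\,\alpha_k(\pi)\le\varepsilon_k(\pi)\le(d^2+1)\,\varphi_k(\pi).$$

*The lower bound is witnessed by an ensemble of order $8d+3$, even for mean absolute error under a suitable distribution.*

Call $\pi$ *feature-transitive* if the permutations of $V$ that preserve its family of blocks act transitively on $V$. Translation-invariant groupings on a torus are examples.

**Corollary 1.** *If $\pi$ is feature-transitive, has degree at most $d$, and $D$ is a smallest $k$-separator, then*

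$$c\,\frac{|D|}{n}\le\varepsilon_k(\pi)\le(d^2+1)\frac{|D|}{n}.$$

Without symmetry, the two bounds of Theorem 2 still vanish together. The corresponding fact about graphs is known (Romero et al., 2019; Elek, 2019). We include a direct proof for groupings.

**Corollary 2.** *For a family $\Pi$ of groupings of degree at most $d$,*

$$\lim_{k\to\infty}\sup_{\pi\in\Pi}\varepsilon_k(\pi)=0\quad\Longleftrightarrow\quad\lim_{k\to\infty}\sup_{\pi\in\Pi}\alpha_k(\pi)=0.$$

## 5. Case Study

We apply these results to sliding windows, to their higher-dimensional analogues, and to a grouping with no spatial structure.

**Corollary 3.**

1. *Let $V=(\mathbb Z/N\mathbb Z)^j$ with $N\ge3$, and let the blocks be the translates of $\{0,1,2\}^j$. For $2\le k\le n/2$, we have $\varepsilon_k=\Theta(k^{-1/j})$, with constants depending only on $j$.*
2. *Let $G$ be a 3-regular graph on $V$ in which every set $P$ of at most $n/2$ vertices has at least $\gamma|P|$ boundary edges, where $\gamma>0$. Let the blocks be the vertex sets of its two-edge paths. For $2\le k\le n$, we have $\varepsilon_k=\Theta(1-k/n)$, with constants depending only on $\gamma$.*

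Sliding windows ($j=1$) and the second grouping both consist of $O(n)$ triples, have bounded degree, and have overlaps of size at most two. For windows, monotone lattices on $O(1/\varepsilon)$ features achieve error $\varepsilon$. For the second grouping, keeping $k$ features and freezing the others is already worst-case optimal up to a constant factor. The sizes of the overlaps decide whether anything is lost, but the amount lost depends on how the overlaps are connected.

## 6. Conclusions

Clusters determine exactly which monotone lattices are needed to represent the monotone ensembles on a grouping. At bounded degree, the cost of breaking up clusters controls the approximation error.

Some cases remain open. We have not determined the order of $\varepsilon_k$ when $\alpha_k$ and $\varphi_k$ are far apart, and our constants are not uniform in the degree. Our general lower bound also uses order $8d+3$, so it does not give a characterization for ensembles restricted to order two.

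## A. Proofs

### Proof of Lemma 1

All pairs in a block belong to one component of $\Gamma$. Collect the terms of $f$ by component, attaching each singleton block to any cluster containing it. This gives $f=\sum_jF_j$, with each $F_j$ depending on one cluster.

For $v\in V$ and $1\le i<r$, put

$$\delta_j(v,i)=\min_{x:\,x_v=i-1}\big(F_j(x+e_v)-F_j(x)\big).$$

Apart from $x_v$, this increment depends only on features $u$ for which $\{u,v\}$ lies in component $j$. These sets of features are disjoint for different $j$, so all the minima are attained at a common $x$. Monotonicity of $f$ then gives $\sum_j\delta_j(v,i)\ge0$.

Let $u_{j,v}(i)=\sum_{1\le i'\le i}\delta_j(v,i')$, which is zero unless $v$ is in cluster $j$. Then

$$f(x)=\sum_j\Big(F_j(x)-\sum_vu_{j,v}(x_v)\Big)+\sum_v\Big(\sum_ju_{j,v}(x_v)\Big).$$

Each bracketed function has non-negative increments and depends on a single cluster. □

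### Proof of Lemma 2

Adjacent pairs intersect, so every edge of $\Gamma'$ has a link as an endpoint. If $\chi_e(x)=1$, then:

- both endpoints of $e$ have indicator $1$;
- the larger coordinate of $x$ on each endpoint is $\sigma_e$;
- the coordinates on each link endpoint sum to exactly $q$.

**Monotonicity.** Consider a step from $x$ to $x'=x+e_v$, and an edge $e$ whose indicator rises from $0$ to $1$. If $v$ lies in a link endpoint $p$ of $e$, the sum on $p$ rises from $q-1$ to $q$, so $\chi_p$ rises. Otherwise $v$ is the unshared feature of a site endpoint $p$. Then $x_v$ rises from $0$ to $1$, and again $\chi_p$ rises.

Charge $e$ to this $p$. The larger coordinate of $x'$ on $p$ is $\sigma_e$, and labels at $p$ are distinct, so no pair is charged twice. No $\chi_p$ decreases, hence $f(x')\ge f(x)$. Since $f(0)=0$, we also have $0\le f\le|W|$.

**(1)** At $z$, exactly the pairs in $\xi$ have indicator $1$. When features of $z$ are raised, *a pair with at most one raised feature keeps its indicator*. Indeed, a link then has sum at most $(q-2)+1$, a site in $\xi$ stays on, and a site outside $\xi$ still has a zero coordinate. If at most one feature is raised, no link is on, so all $\chi_e$ vanish.

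**(2)** At $z\vee y_p$, only $\chi_p$ has changed among the pair indicators. No link has sum exactly $q$, because $2q-4>q$. So all $\chi_e$ vanish.

**(3)** Consecutive points are comparable, so it suffices to show that each has value $|\xi|+1$. The first and last are covered by (2).

At $z\vee y_{e,p}$, only $\chi_p$ has changed among the pair indicators. An edge with indicator $1$ would need $p$ as a link endpoint and $\sigma_e$ as its label, so it would be $e$. But $\chi_{p'}=0$, so $\chi_e=0$. The point $z\vee y_{e,p'}$ is symmetric.

At $z\vee y_e$, both $\chi_p$ and $\chi_{p'}$ have risen. The third pair $p\triangle p'$ is not a site, and both its coordinates are below $q/2$, so it contributes nothing. An edge with indicator $1$ must have $p$ or $p'$ as an endpoint and $\sigma_e$ as its label, so it must be $e$. Finally, $\chi_e=1$ because $y_e\ge1$ on $p\cup p'$. The value is $|\xi|+2-1$. □

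### Proof of Theorem 1

Lemma 1 shows that (2) implies (1).

Suppose that (2) fails. Since $\pi'$ covers $V$, the offending cluster is the union of a component $W$ of $\Gamma$. Suppose that $f=f_{W,\emptyset}$ equals $\sum_jg_j$, with each $g_j$ monotone on a block of $\pi'$.

Each $g_j$ is constant along flat steps of $f$. By Lemma 2(3), $g_j(y_p)$ is therefore independent of $p\in W$. For each $j$, there is a pair $p=\{s,t\}\in W$ such that $g_j$ ignores $t$. By Lemma 2(1),

$$g_j(y_p)=g_j\big((q-2)e_s\big)=g_j(0).$$

Hence $f(y_p)=f(0)$ for every $p\in W$, contradicting Lemma 2(2).

For the last claim, two distinct maximal blocks sharing a pair lie in a common cluster, which no block can contain. Conversely, suppose that each pair lies in a unique maximal block. Adjacent pairs then lie in the same maximal block, so every cluster lies in a block. □

### Proof of Lemma 3

Let $f$ be a monotone $\pi$-ensemble with values in $[0,1]$. Let $w(v)$ be the largest increase of $f$ obtainable by raising $x_v$ alone from $0$ to $r-1$. Call two features *neighbors* if they share a block.

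Greedily color $V$ with $d^2+1$ colors so that features of the same color are not neighbors and have no common neighbor. For a color class $U$, one assignment to $V\setminus U$ realizes $w(v)$ for all $v\in U$ simultaneously. No block contains two features of $U$, so raising all of $U$ increases $f$ by $w(U)$. Thus $w(U)\le1$, and $w(V)\le d^2+1$.

Choose a $k$-separator $D$ with $w(D)\le\varphi_k\,w(V)$. Let $g(x)$ be the value of $f$ after setting the features in $D$ to zero. Then $0\le f-g\le w(D)$. Moreover, $g$ is a monotone ensemble on the blocks $A_i\setminus D$, so $g\in\mathcal G_k$ by Lemma 1. □

### Proof of Lemma 4

**Step 1: Sites and regions.** If $|W|<4d$, choose any one pair as the only site.

Otherwise, take a maximal set of vertices of $\Gamma[W]$ at mutual distance greater than $8d$. The balls of radius $4d$ around them are disjoint, and each contains at least $4d$ pairs. Haxell (2001) proved that if the vertices of a graph of maximum degree at most $\Delta\ge1$ are partitioned into classes of size at least $2\Delta$, then some independent set meets every class. A pair intersects fewer than $2d$ other pairs, so we can choose pairwise disjoint sites, one in each ball.

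In either case, every pair of $W$ is within distance $12d$ of a site in $\Gamma[W]$, so $|S|\ge c|W|$. Write $f=f_{W,S}$.

Each deleted edge $\{p,p'\}$ can be replaced by the path $p,\ p\triangle p',\ p'$. This path lies in $\Gamma'$, since $p$ and $p'$ meet the site $p\triangle p'$ and are therefore links. Hence each $p\in W$ has a nearest site $a(p)$ in $\Gamma'$, at distance at most $24d$.

For a site $a$, let the *region* $R_a\subseteq V$ be the union of the pairs within $\Gamma'$-distance $48d+1$ of $a$. Two sites *conflict* if some block meets both of their regions. Let $K(a)$ be the set of sites that conflict with $a$, including $a$ itself. Bounded degree gives $|R_a|,|K(a)|\le C$.

**Step 2: A random point.** For a site $b$ and $\xi\subseteq S$, let $Y_b(\xi)$ be the set of points reachable from $z_\xi$ by flat steps, taken in either direction, that change only features in $R_b$. Let $T_b(\xi)$ be the set of flat steps with both ends in $Y_b(\xi)$, including the trivial ones. Then $1\le|T_b(\xi)|\le C$.

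For $\rho\in[\frac13,\frac23]$ and $\tau\in[0,1]$, generate $x$ as follows.

1. Put each site in $\xi$ independently with probability $\rho$, and start from $z_\xi$.
2. Independently, choose $I$ uniformly among the subsets of $S$ in which no two distinct sites conflict.
3. Independently for each $b\in I$, choose $(y,y')$ uniformly from $T_b(\xi)$. Overwrite the features in $R_b$ by those of $y'$ with probability $\tau$, and by those of $y$ otherwise.

Each overwrite alone preserves $f$, and no block meets two of the overwritten regions. Therefore $f(x)=|\xi|$ and $\mathbb Ef(x)=\rho|S|$.

Until Step 5, let $g$ be a *single* monotone function depending on a set $B$ of at most $k$ features. Write $x[b\leftarrow y]$ for $x$ with $R_b$ overwritten by $y$. Define $G(\xi,I)=\mathbb E[g(x)\mid\xi,I]$ and, for $b\in I$,

$$\Delta_b(\xi,I)=\frac1{|T_b(\xi)|}\sum_{(y,y')\in T_b(\xi)}\mathbb E\big[g(x[b\leftarrow y'])-g(x[b\leftarrow y])\mid\xi,I\big].$$

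Set $\Delta_b(\xi,I)=0$ for $b\notin I$. Every summand is non-negative, because $g$ is monotone. Put

$$Q_a=\mathbb E\big[G(\xi\cup\{a\},I)-G(\xi\setminus\{a\},I)\big],\qquad M_b=\mathbb E\,\Delta_b(\xi,I).$$

Differentiating with respect to the probabilities of the independent choices gives

$$\partial_\rho\,\mathbb Eg(x)=\sum_aQ_a,\qquad\partial_\tau\,\mathbb Eg(x)=\sum_bM_b. \tag{2}$$

Let $b\in I$ and $y\in Y_b(\xi)$. Join $z_\xi$ to $y$ by a chain using each step of $T_b(\xi)$ at most once. Telescoping along it gives

$$\big|\mathbb E[g(x[b\leftarrow y])\mid\xi,I]-G(\xi,I\setminus\{b\})\big|\le C\Delta_b(\xi,I). \tag{3}$$

Averaging Eq. (3) over the point actually written into $R_b$ gives

$$|G(\xi,I)-G(\xi,I\setminus\{b\})|\le C\Delta_b(\xi,I). \tag{4}$$

**Step 3: Local comparisons.** Call $\xi,\xi'$ *$a$-equivalent* if they differ only in sites contained in $R_a$, and some $y\in Y_a(\xi)$ and $y'\in Y_a(\xi')$ agree on $B$. Define

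$$Z_a(\xi,I)=\sum_{(\eta,J)}\ \sum_{b\in K(a)}\Delta_b(\eta,J),$$

where $(\eta,J)$ ranges over the possible outcomes that agree with $(\xi,I)$ outside $K(a)$. We claim that $a$-equivalent sets satisfy

$$|G(\xi,I)-G(\xi',I)|\le C\,Z_a(\xi,I). \tag{5}$$

Let $I^\circ=I\setminus K(a)$. Removing the sites of $I\cap K(a)$ one at a time, Eq. (4) bounds both $|G(\xi,I)-G(\xi,I^\circ)|$ and $|G(\xi',I)-G(\xi',I^\circ)|$ by $CZ_a(\xi,I)$.

The set $J=I^\circ\cup\{a\}$ has no conflicts. The points $z_\xi$ and $z_{\xi'}$ differ only within $R_a$, and no block meets both $R_a$ and $R_b$ for $b\in I^\circ$. Hence $T_b(\xi)$ and $T_b(\xi')$ have the same restrictions to $R_b$. The law of $x$ outside $R_a$ is therefore the same given $(\xi,J)$ as given $(\xi',J)$. Since $y$ and $y'$ agree on $B$,

$$\mathbb E[g(x[a\leftarrow y])\mid\xi,J]=\mathbb E[g(x[a\leftarrow y'])\mid\xi',J].$$

Applying Eq. (3) to both sides bounds $|G(\xi,I^\circ)-G(\xi',I^\circ)|$ by $CZ_a(\xi,I)$. This proves Eq. (5).

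The quantity $Z_a$ depends only on the outcome outside $K(a)$. Given that outcome, each possible completion has probability at least $6^{-|K(a)|}$. Thus

$$\mathbb EZ_a\le C\,\overline M_a,\qquad\text{where }\ \overline M_a=\sum_{b\in K(a)}M_b. \tag{6}$$

We use these bounds in two ways.

*Moving a unit.* Let $\{p,p'\}$ be an edge of $\Gamma'$, and suppose that $a=a(p)$ and $b=a(p')$ are distinct. Shortest paths to $p$ and $p'$ give a walk from $a$ to $b$ of length at most $48d+1$, with no site in its interior. For any $\eta\subseteq S\setminus\{a,b\}$, Lemma 2(3) along this walk gives $z_{\eta\cup\{b\}}\in Y_a(\eta\cup\{a\})$. So $\eta\cup\{a\}$ and $\eta\cup\{b\}$ are $a$-equivalent.

Conditioning on whether $a$ and $b$ belong to $\xi$ gives the identity

$$Q_a-Q_b=\mathbb E\big[G(\eta\cup\{a\},I)-G(\eta\cup\{b\},I)\big],\qquad\eta=\xi\setminus\{a,b\}.$$

By Eqs. (5) and (6),

$$|Q_{a(p)}-Q_{a(p')}|\le C\,\overline M_{a(p)}\qquad\text{for every edge $\{p,p'\}$ of $\Gamma'$.} \tag{7}$$

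*Hiding a unit.* Let $p=\{s,t\}\in W$ with $t\notin B$, and let $a=a(p)$. A shortest path from $a$ to $p$ in $\Gamma'$ contains no other site. For any $\eta\subseteq S\setminus\{a\}$, Lemma 2(3) therefore gives $y=z_\eta\vee y_p\in Y_a(\eta\cup\{a\})$.

Obtain $y'$ from $y$ by resetting feature $t$ to its value in $z_\eta$. Then $y'$ agrees with $y$ on $B$, and $y'\in Y_a(\eta)$ by Lemma 2(1). So $\eta\cup\{a\}$ and $\eta$ are $a$-equivalent, and

$$|Q_{a(p)}|\le C\,\overline M_{a(p)}\qquad\text{whenever }p\not\subseteq B. \tag{8}$$

**Step 4: Isoperimetry.** Write $h=h_k(W)$. Taking $P$ to be a single pair shows that $h\le2d$. Define

$$\psi(p)=\begin{cases}\max\{Q_{a(p)},0\}&\text{if }p\subseteq B,\\0&\text{otherwise.}\end{cases}$$

By Eqs. (7) and (8), each edge $\{p,p'\}$ of $\Gamma'$ satisfies

$$|\psi(p)-\psi(p')|\le C\big(\overline M_{a(p)}+\overline M_{a(p')}\big).$$

Each site equals $a(p)$ for at most $C$ pairs and belongs to at most $C$ sets $K(a)$. Each edge of $\Gamma'$ lies on the replacement path of at most one deleted edge. Summing gives

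$$\sum_{\{p,p'\}\in E(\Gamma[W])}|\psi(p)-\psi(p')|\le C\sum_bM_b.$$

For $\theta>0$, the pairs in $P_\theta=\{p:\psi(p)>\theta\}$ cover at most $k$ features. The left-hand side therefore equals

$$\int_0^\infty|\partial_WP_\theta|\,d\theta\ \ge\ h\sum_{p\in W}\psi(p)\ \ge\ h\sum_{a\in S}\psi(a)\ \ge\ h\Big(\sum_aQ_a-C\sum_bM_b\Big),$$

where the last inequality uses Eq. (8). With Eq. (2) and $h\le2d$, we obtain

$$h\,\partial_\rho\,\mathbb Eg(x)\le C\,\partial_\tau\,\mathbb Eg(x). \tag{9}$$

**Step 5: Integration.** Eq. (9) is linear in $g$, and the law of $x$ does not depend on $B$. It therefore holds for every $g\in\mathcal G_k$, regardless of the number of terms.

Put $H(\rho,\tau)=\mathbb E[g(x)-f(x)]$. Since $\mathbb Ef(x)=\rho|S|$, Eq. (9) becomes

$$h|S|\le C\,\partial_\tau H-h\,\partial_\rho H.$$

Integrate over $[\frac13,\frac23]\times[0,1]$. This bounds $h|S|$ by a constant times the integral of $|H|$ along the boundary of the rectangle. Let $\mu$ be the law of $x$ when $(\rho,\tau)$ is uniform on that boundary. Then $h|S|\le C\,\mathbb E_\mu|f-g|$, and $|S|\ge c|W|$ completes the proof. □

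### Proof of Theorem 2

The upper bound is Lemma 3. If there are no pairs, then $\alpha_k=0$ and the lower bound is trivial.

Otherwise, let $h^*$ be the maximum of $h_k(W)$ over nonempty connected $W$. By Lemma 4, a maximizing $W$ gives an ensemble $f_{W,S}/|W|$ with values in $[0,1]$ and mean absolute error at least $ch^*$. It remains to show that $\alpha_k\le dh^*/2$.

Fix $U\subseteq V$, and start with the pairs contained in $U$, of which there are at most $d|U|/2$. Repeatedly take a connected component $W$ of the remaining pairs and remove a set $P$ attaining $h_k(W)$. This partitions the pairs into parts that each cover at most $k$ features. At most $h^*d|U|/2$ edges of $\Gamma$ join different parts.

Let $D$ consist of $V\setminus U$ and one feature of $p\cup p'$ for each such edge $\{p,p'\}$. After deleting $D$, every component of the overlap graph lies within one part. So $D$ is a $k$-separator with $|D\cap U|\le h^*d|U|/2$. □

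### Proof of Corollary 1

The image of $D$ under a uniformly random symmetry of $\pi$ is a $k$-separator containing each feature with probability $|D|/n$. Thus $\varphi_k\le|D|/n$. Taking $U=V$ gives $\alpha_k\ge|D|/n$. Now apply Theorem 2. □

### Proof of Corollary 2

By Theorem 2, it suffices to prove that, for every integer $L\ge1$,

$$\varphi_k\le\frac2L+2(2d)^L\alpha_k. \tag{10}$$

Given $w$, let $w'(v)=\sum_uw(u)(2d)^{-\operatorname{dist}(u,v)}$, with distances taken in the graph joining features that share a block. Then $w\le w'$ and $w'(V)\le2w(V)$. The $w'$-weights of neighbors differ by a factor of at most $2d$.

Delete the features with $w'(v)=0$, and give every other feature the level $\lfloor\log_{2d}w'(v)\rfloor$. Levels of neighbors differ by at most one. Delete the residue class of levels modulo $L$ with the least total weight, at cost at most $w'(V)/L$.

The remaining features fall into bands of consecutive levels. No block meets two bands, and weights within a band differ by a factor of at most $(2d)^L$. For a band $U$, the definition of $\alpha_k$ lets us delete at most $\alpha_k|U|$ of its features so that its clusters have size at most $k$. This costs at most $(2d)^L\alpha_kw'(U)$. Summing over the bands proves Eq. (10). □

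### Proof of Corollary 3

In the first case, let $G$ be the nearest-neighbor graph of the torus. In both cases, every edge and every two-edge path of $G$ lies in a block. So if $D$ is a $k$-separator, each component of $G-D$ lies in a cluster and has at most $k$ vertices. All boundary edges of these components end in $D$.

**(1)** A set $P$ of at most $n/2$ vertices of the torus has at least $c_j|P|^{1-1/j}$ boundary edges, for some $c_j>0$ (Bollobás and Leader, 1991). Summing over components gives

$$2j|D|\ge c_jk^{-1/j}(n-|D|),$$

so $|D|/n=\Omega(k^{-1/j})$.

Conversely, let $s=\lfloor k^{1/j}\rfloor$. Represent coordinates by $0,\dots,N-1$, and delete every feature with a coordinate congruent to $0$ or $1$ modulo $s+2$. This deletes at most a $4j/s$ fraction of the features. It leaves boxes with at most $s^j\le k$ features, and no block meets two boxes. Corollary 1 applies.

**(2)** Let $\delta=1-k/n$. Each component $P$ of $G-D$ has at least $\gamma\min\{|P|,n-|P|\}\ge\gamma\delta|P|$ boundary edges. Thus $3|D|\ge\gamma\delta(n-|D|)$, and $\alpha_k=\Omega(\delta)$.

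For any weighting, the $n-k$ lightest features form a $k$-separator, so $\varphi_k\le\delta$. The grouping has degree at most $9$, and Theorem 2 applies. □
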